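# On recovering the distribution and support of an arbitrary bounded signal under unknown invertible long-memory noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded signal in $\mathbb R^m$ is observed with independent additive noise. The noise is a finite-variance linear process with an absolutely summable inverse filter, whose transfer function vanishes at frequency zero and is nonsingular elsewhere. We prove that the law of the observations determines the laws of both signal and noise. The filter and the innovation distribution are unknown, and the signal may have any dependence structure. The corresponding statement for short memory is false. Under polynomial bounds on the filter and its inverse, one estimator recovers the empirical distribution of the signal uniformly over all sequences in a ball. It also recovers the compact set on which the signal moves, if every part of that set is visited with positive frequency. For a known filter with memory parameter $d$ and an unknown innovation distribution, the minimax Wasserstein risk is $(\log n)^{-d}$, up to a power of $\log\log n$.

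*MSC:* 62M10, 62G05, 62G20, 60E10

*Keywords:* deconvolution, identifiability, linear process, long-range dependence, manifold estimation, minimax rate

## 1 Introduction

Let $\mu_t$ $(t\in\mathbb Z)$ be deterministic or random points in a compact set $M\subset\mathbb R^m$. Independently of these points, let

$$X_t=\sum_{j=0}^\infty A_j\varepsilon_{t-j}\qquad(t\in\mathbb Z)\tag{1.1}$$

be a linear process with real $m\times m$ coefficient matrices and centered i.i.d. innovations. We observe

$$Y_t=\mu_t+X_t\qquad(t=1,\dots,n)\tag{1.2}$$

and ask whether $M$, and the distribution of the points $\mu_t$ on it, can be recovered when the filter $(A_j)$ and the law of $\varepsilon_t$ are unknown.

Beran and Telkmann [2] studied (1.2) for long-memory noise and an i.i.d. signal, and derived limit theorems for the estimated ridge of the density of $Y_t$. Their motivation is topological inference about $M$, for instance when $\mu_t$ is the orbit of an unknown dynamical system. They stress that a method should not need to know the order in which $M$ is traversed. The ridge, however, is only a surrogate for $M$. It approximates $M$ when the noise is small [9], but its displacement does not decrease with $n$, and large noise can destroy its topology.

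Recovering $M$ itself is a deconvolution problem. Known Gaussian noise is treated in [8], and Gaussian deconvolution with unknown variance in [16]. The closest results are due to Gassiat, Le Corff, and Lehéricy [6, 7], with support estimation in [3]. They allow an unknown noise distribution, provided that the noise splits into independent blocks and the signal satisfies a dependence condition across these blocks. Identification of a linear process without an added signal is considered in [5], and that of mixtures of autoregressive sources in [10]. For the removal of small bounded noise from hyperbolic orbits, see [14]. In nonparametric estimation, long memory usually appears as an obstacle that slows convergence (see, e.g., [1, 11, 13, 17]).

We show that in model (1.2), long memory is what makes recovery possible. If the noise has long memory and a summable inverse filter, in the sense of (A2) and (A3) below, then every bounded signal is identifiable. It need not be independent, mixing, smooth, or stationary, and its memory may be longer than that of the noise. The noise may be Gaussian or not, and arbitrarily large. We are not aware of an earlier result with unknown filter and innovation law that asks only for boundedness of the signal.

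Two ingredients of the proof are borrowed. Eliminating unknown distributions by finite differences is the Darmois–Skitovich method [12]. Studying the zeros of the entire characteristic function of the signal follows [6, 7]. The new step is to show that any ambiguity would produce zeros of higher multiplicity than a bounded signal allows.

Section 2 contains the assumptions and two lemmas. Identifiability is treated in Section 3 and consistent estimation in Section 4. Section 5 gives the minimax rate for a known filter. Examples and open questions follow in Sections 6 and 7. All proofs are in the appendix.

## 2 Basic definitions and notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(y,r)$ for a closed ball. The Wasserstein distance of order one is $W_1$, and the Hausdorff distance is $d_H$. We set $A_j=0$ for $j<0$. Positive constants $c,C$ may change from line to line.

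Identifiability rests on three assumptions.

**(A1)** The $\varepsilon_t$ are i.i.d. with $\mathbf E\varepsilon_t=0$ and $\mathbf E|\varepsilon_t|^2<\infty$, and $\sum_j\|A_j\|^2<\infty$. The signal $(\mu_t)$ is independent of $(\varepsilon_t)$, and $\sup_t|\mu_t|$ is bounded by a constant.

**(A2)** There are real matrices $\Pi_j$ $(j\in\mathbb Z)$ with $\sum_j\|\Pi_j\|<\infty$ and

$$\sum_j\Pi_jA_{t-j}=\mathbf 1\{t=0\}I\qquad(t\in\mathbb Z).$$

The matrix $\Pi(\omega)=\sum_j\Pi_je^{-ij\omega}$ is invertible for $0<|\omega|\le\pi$.

**(A3)** $\Pi(0)=0$.

For estimation we use quantitative conditions, in which $L\ge3$ is a constant.

**(A4)** $\mathbf E|\varepsilon_t|^2\le L$, and for all $j$ and $|\omega|\le\pi$,

$$\|A_j\|\le L(1+|j|)^{-1/2-1/L},\qquad\|\Pi_j\|\le L(1+|j|)^{-1-1/L},\qquad|\det\Pi(\omega)|\ge|\omega|^m/L.$$

**(A5)** $\|A_j\|=O(j^{d-1})$ and $\|\Pi_j\|=O(|j|^{-1-d})$ for some $d\in(0,1/2)$.

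*Remark 1.* Condition (A3) expresses long memory in every direction. Given (A2), it follows from the assumption in [2] that $j^{1-d}A_j$ tends to an invertible matrix $A_\infty$. Indeed, summing the identity in (A2) over $|t|\le T$, dividing by $T^d$, and using dominated convergence gives $\Pi(0)A_\infty=0$. Condition (A2) itself is not assumed in [2]. On the other hand, we need neither densities nor fourth moments.

*Remark 2.* Suppose that $\sum_jA_jz^j=(1-z)^{-d}G(z)$ with $0<d<1/2$, where $G$ is a rational matrix function without poles in the closed unit disc and $\det G\ne0$ on the unit circle. Such FARIMA filters satisfy all the conditions on the filter, for large $L$. The inverse filter may be two-sided, so no minimum-phase condition is involved.

Let $\ell^1$ be the space of sequences $u=(u_t)_{t\in\mathbb Z}$ in $\mathbb C^m$ with $\|u\|_1=\sum_t|u_t|<\infty$. Let $\ell^1_0$ be the subspace where $\sum_tu_t=0$. We write $(Su)_t=u_{t-1}$ and $\langle u,x\rangle=\sum_tu_t^{\mathrm T}x_t$. The characteristic functional of a process $x$ is

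$$\Phi_x(u)=\mathbf E\exp(i\langle u,x\rangle).$$

For $X$ and $Y$ it is used only at real $u$. If $|\mu_t|\le L$ for all $t$, then $\Phi_\mu$ is holomorphic on all of $\ell^1$, and

$$|\Phi_\mu(u)|\le\exp(L\|u\|_1).\tag{2.1}$$

Denote by $\varphi$ the characteristic function of $\varepsilon_t$. Near the origin, $\psi=\log\varphi$ satisfies $|\psi(z)|\le C|z|^2$. For real $u\in\ell^1$,

$$\Phi_X(u)=\prod_{s\in\mathbb Z}\varphi\big(a_s(u)\big),\qquad a_s(u)=\sum_{j\ge0}A_j^{\mathrm T}u_{s+j},\tag{2.2}$$

where $\sum_s|a_s(u)|^2\le C\|u\|_1^2$. For $z\in\mathbb C^m$, define the sequence $e_s(z)=(\Pi_{s-t}^{\mathrm T}z)_{t\in\mathbb Z}$. By (A2) and (A3),

$$a_r\big(e_s(z)\big)=\mathbf 1\{r=s\}z,\qquad e_s(z)\in\ell^1_0.\tag{2.3}$$

**Lemma 1.** *Assume (A1)–(A3).*

*(i) The space $V_s=\{u\in\ell_0^1:a_s(u)=0\}$ is the closed linear span of the $e_r(z)$ with $r\ne s$ and $z\in\mathbb C^m$.*

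*(ii) As $T\to\infty$, $\|\sum_{s=1}^Te_s(z)\|_1=o(T)|z|$. Under (A5), this norm is at most $CT^{1-d}|z|$.*

Part (ii) is the decisive consequence of long memory: a sum of $T$ innovations can be extracted by a filter whose response to any bounded signal is $o(T)$.

In the estimation results, $\mu_1,\dots,\mu_n$ are deterministic. Random signals are covered by conditioning. The target is

$$\nu_n=\frac1n\sum_{t=1}^n\delta_{\mu_t}.$$

For a fixed known filter, the minimax risk is

$$\mathcal R_n=\inf_{\hat\nu}\ \sup\ \mathbf E\,W_1(\hat\nu,\nu_n).\tag{2.4}$$

The supremum is over all $\mu_1,\dots,\mu_n\in B(0,L)$ and all centered innovation laws with $\mathbf E|\varepsilon_t|^2\le L$.

Extend $\mu_1,\dots,\mu_n$ periodically and apply a uniformly distributed time shift. This gives a stationary process $\mu^\circ$ with marginal law $\nu_n$. For real $u\in\ell^1$, let

$$\hat\Phi_n(u)=\frac1n\sum_{t=1}^n\exp\Big(i\sum_{j:\,1\le t+j\le n}u_j^{\mathrm T}Y_{t+j}\Big).$$

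**Lemma 2.** *Assume (A1), $|\mu_t|\le L$, $\mathbf E|\varepsilon_t|^2\le L$, and $\|A_j\|\le C_0(1+j)^{d-1}$ for $j\ge0$, where $0<d<1/2$. Then, with $C=C(L,C_0,d)$,*

$$\mathbf E\big|\hat\Phi_n(u)-\Phi_{\mu^\circ}(u)\Phi_X(u)\big|\le C\sum_j|u_j|\big\{n^{d-1/2}+\min(1,|j|/n)\big\}.$$

## 3 Identifiability

Quantities belonging to a second model carry a tilde. The following theorem is our main result.

**Theorem 1.** *Let $(\mu,X)$ and $(\tilde\mu,\tilde X)$ both satisfy (A1)–(A3), with possibly different filters and innovation laws. If the processes $\mu+X$ and $\tilde\mu+\tilde X$ have the same law, then*

$$(\mu_t)_{t\in\mathbb Z}\overset{\mathrm d}=(\tilde\mu_t)_{t\in\mathbb Z}\qquad\text{and}\qquad(X_t)_{t\in\mathbb Z}\overset{\mathrm d}=(\tilde X_t)_{t\in\mathbb Z}.$$

*Remark 3.* The proof shows that a zero or pole of $\Phi_\mu/\Phi_{\tilde\mu}$ in $\ell^1_0$ forces one of the two functionals to vanish on every slice $\{u\in\ell^1_0:a_s(u)=z_0\}$, $s\in\mathbb Z$, for some $z_0$ and one of the two filters. In [7], vanishing on a slice is excluded by the dependence condition on the signal. Here $T$ slices meet in a zero of order at least $T$, at distance $o(T)$ from the origin. This is incompatible with (2.1).

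The long-memory assumption cannot be dropped.

**Proposition 1.** *Suppose that a square-summable filter satisfies (A2) and that $\Pi(0)$ is invertible. Then there are two models with this filter that satisfy (A1), give the same law of $Y$, and have different marginal signal laws. Moreover, $\inf_n\mathcal R_n>0$.*

*Remark 4.* For $m=1$, this gives a dichotomy. Among filters satisfying (A2), bounded signals are identifiable under an unknown innovation law if and only if (A3) holds.

## 4 Estimation of the signal distribution and its support

**Theorem 2.** *There are random probability measures $\hat\nu_n=\hat\nu_n(Y_1,\dots,Y_n)$ and positive numbers $\beta_n\to0$, whose definitions depend only on $m$ and $n$, such that for every $L$ and all $n\ge n_0(L)$,*

$$\sup\ \mathbf E\,W_1(\hat\nu_n,\nu_n)\le\beta_n.$$

*The supremum is over all $\mu_1,\dots,\mu_n\in B(0,L)$ and all noise processes satisfying (A1)–(A4).*

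The estimator is a minimum distance fit to $\hat\Phi_n$. To estimate $M$, put $r_n=\beta_n^{1/(m+3)}$ and

$$\hat M_n=\big\{y:\hat\nu_n\big(B(y,r_n)\big)\ge r_n^{m+1}\big\}.$$

**Corollary 1.** *Assume (A1)–(A4) for some $L$. Let $\mu_1,\mu_2,\dots$ be any sequence in a compact set $M$ such that*

$$\liminf_{n\to\infty}\nu_n\big(B(y,s)\big)>0\qquad(y\in M,\ s>0).\tag{4.1}$$

*Then $d_H(\hat M_n,M)\to0$ in probability.*

*Remark 5.* Suppose that $M$ has reach $\tau>0$, and fix $0<s<\tau$. By [4], the $s$-neighborhood of any compact set sufficiently close to $M$ in Hausdorff distance is homotopy equivalent to $M$. Under the assumptions of Corollary 1, the $s$-neighborhood of $\hat M_n$ therefore has the homotopy type of $M$ with probability tending to one, whatever the noise level.

*Remark 6.* The same proofs apply to the empirical distribution of blocks $(\mu_t,\dots,\mu_{t+p})$ of fixed length.

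## 5 The minimax rate for a known filter

In this section the filter is fixed and known, and constants may depend on it, on $m$, and on $L$. The innovation law remains unknown.

Let $\iota(z)$ be the sequence equal to $z$ at time zero and to $0$ elsewhere. Define

$$\mathcal U_T=\Big\{\iota(z),\ e_0(z),\ \sum_{s=1}^Te_s(z)\ :\ z\in\mathbb R^m,\ |z|\le1\Big\}.$$

**Theorem 3.** *Consider two models with the same filter that satisfy (A1)–(A3) and (A5). Suppose that the innovations have second moments at most $L$. Let the signals be stationary, with marginal laws $\nu,\tilde\nu$ on $B(0,L)$. If $T$ is large enough and*

$$\sup_{u\in\mathcal U_T}\big|\Phi_Y(u)-\Phi_{\tilde Y}(u)\big|\le\exp(-T\log^4T),\tag{5.1}$$

*then, with $r=T^{-d}$,*

$$W_1(\nu,\tilde\nu)\le Cr.\tag{5.2}$$

*Furthermore, for every $\alpha\in(0,1)$ and $y\in\mathbb R^m$,*

$$\nu\big(B(y,r)\big)\le C_\alpha\big\{\tilde\nu\big(B(y,r^{1-\alpha})\big)+r^{2m+2}\big\}.\tag{5.3}$$

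**Theorem 4.** *If the filter satisfies (A2), (A3), and (A5), then for large $n$,*

$$\frac{c}{(\log n)^d}\le\mathcal R_n\le C\,\frac{(\log\log n)^{4d}}{(\log n)^d}.$$

*Remark 7.* The exponent is the memory parameter itself, so the rate improves as the memory gets longer. The ridge estimator of [2] behaves in the opposite way, with an error of order $n^{d-1/2}$. The lower bound explains the difference. An innovation component of amplitude $a$ contributes at most about $a(\log n)^d$ to the first $n$ observations. For $a$ of smaller order than $(\log n)^{-d}$, it can pass for a bounded signal.

**Corollary 2.** *Assume (A1)–(A3) and (A5), with a known filter and $\mathbf E|\varepsilon_t|^2\le L$. There is an estimator $\check M_n$ with the following property. If $\mu_t\in M$ for a compact $M\subset B(0,L)$, and for large $n$,*

$$\nu_n\big(B(y,s)\big)\ge s^m/L\qquad(y\in M,\ 1/\log n\le s\le1),$$

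*then $d_H(\check M_n,M)=O_p\big((\log n)^{-d'}\big)$ for every $d'<d$.*

## 6 Examples

**Model 1.** Let the $\mu_t$ be i.i.d. uniform on the unit circle. Let the coordinates of $X_t$ be independent Gaussian FARIMA$(0,d,0)$ processes with variance $\sigma^2\ge1/2$. The density of $Y_t$ is proportional to $\exp(-|y|^2/(2\sigma^2))I_0(|y|/\sigma^2)$, where $I_0$ is the modified Bessel function. Since $I_0'(x)/I_0(x)<x/2$ for $x>0$, the density decreases strictly along every ray and has no circular crest. Nevertheless, $\hat M_n$ converges to the circle, without using $\sigma$, $d$, or normality.

**Model 2.** Let $\mu_{t+1}=\Lambda(\mu_t)$, where $\Lambda:M\to M$ is an unknown continuous map with an ergodic invariant probability measure of full support. By the ergodic theorem, (4.1) holds for almost every starting point. Under (A1)–(A4), $M$ is estimated consistently, even if it is a fractal. Applying Remark 6 to the pairs $(\mu_t,\mu_{t+1})$ also gives a consistent estimator of the graph of $\Lambda$.

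## 7 Final remarks

For noise satisfying (A1)–(A4), and a signal that visits all of $M$ in the sense of (4.1), the object that motivates ridge estimation in [2] can itself be estimated. No model for the motion on $M$ is needed.

Several questions remain open. For an unknown filter we have proved uniform consistency, and the lower bound of Theorem 4 still applies, but we have no explicit upper rate. We do not know the exact power of $\log\log n$ in Theorem 4, or whether (A2) can be removed. The Hausdorff rate in Corollary 2 is not claimed to be optimal. Finally, our estimators minimize over infinite-dimensional sets, and practical algorithms have yet to be found.

## Appendix: Proofs

The classical results on holomorphic functions used below can be found in [15].

**Proof of Lemma 1.** (i) Let $x$ be a bounded sequence that annihilates every $e_s(z)$. Then $\sum_t\Pi_{s-t}x_t=0$ for all $s$. Convolving with the adjugate of $\Pi$ shows that each coordinate of $x$ is annihilated by the summable scalar filter with transfer function $\det\Pi(\omega)$.

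By Wiener's lemma, every smooth periodic function vanishing near $\omega=0$ is the product of $\det\Pi$ and an absolutely convergent Fourier series. Hence the distribution with Fourier coefficients $x_t$ is supported at zero. Thus $x_t$ is a polynomial in $t$ and, being bounded, is constant. By the Hahn–Banach theorem, the $e_r(z)$ span a dense subspace of $\ell_0^1$. Applying the bounded projection $u\mapsto u-e_s(a_s(u))$ onto $V_s$ proves (i).

(ii) Let $\chi$ be the indicator of $\{1,\dots,T\}$. By (A3), the $t$th entry of $\sum_{s=1}^Te_s(z)$ is $\sum_j\{\chi(t+j)-\chi(t)\}\Pi_j^{\mathrm T}z$. The $\ell^1$-norm is therefore at most $2|z|\sum_j\|\Pi_j\|\min(|j|,T)$, which gives both claims. □

**Proof of Lemma 2.** Extend the signal periodically, and thereby $Y_t$ to all $t\in\mathbb Z$. Removing the restriction $1\le t+j\le n$ changes $\hat\Phi_n(u)$ by at most $C\sum_j|u_j|\min(1,|j|/n)$ in $L^1$. The resulting average has mean $\Phi_{\mu^\circ}(u)\Phi_X(u)$. By the Efron–Stein and Minkowski inequalities, its variance is at most

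$$C\sum_s\Big(\frac1n\sum_{t=1}^n|a_{s-t}(u)|\Big)^2\le C\|u\|_1^2\sum_s\Big(\frac1n\sum_{t=1}^n\|A_{t-s}\|\Big)^2\le C\|u\|_1^2n^{2d-1}.\qquad\square$$

**Proof of Theorem 1.** Let $L$ bound both signals. Write $\Phi=\Phi_\mu$, $\tilde\Phi=\Phi_{\tilde\mu}$, and $Q=\Phi/\tilde\Phi$.

*Step 1: Two identities.* We have $\Phi\Phi_X=\tilde\Phi\Phi_{\tilde X}$ at finitely supported real sequences, and by continuity at all real $u\in\ell^1$. For real $u$ near zero, (2.2) gives

$$\log Q(u)=\sum_s\tilde\psi\big(\tilde a_s(u)\big)-\sum_s\psi\big(a_s(u)\big),\tag{A.1}$$

with absolutely convergent sums. The right side is shift invariant. An entire function vanishing on a real ball vanishes identically, so

$$\Phi(S^tu)\tilde\Phi(u)=\Phi(u)\tilde\Phi(S^tu)\qquad(u\in\ell^1,\ t\in\mathbb Z).\tag{A.2}$$

Now take

$$v_1=e_{s_1}(z_1),\quad v_2=e_{s_2}(z_2),\quad v_3=\tilde e_{s_3}(z_3),\quad v_4=\tilde e_{s_4}(z_4),\qquad s_1\ne s_2,\quad s_3\ne s_4.\tag{A.3}$$

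For small real $z_i$, (2.3) shows that the mixed difference with steps $v_1,v_2$ annihilates the second sum in (A.1). The mixed difference with steps $v_3,v_4$ annihilates the first. Differences commute and $\log Q$ is analytic near zero. Hence

$$\partial_{v_1}\partial_{v_2}\partial_{v_3}\partial_{v_4}\log Q=0\tag{A.4}$$

on a real ball. The left side becomes entire after multiplication by $(\Phi\tilde\Phi)^4$. Thus (A.4) holds wherever $\Phi\tilde\Phi\ne0$, and by multilinearity it holds for all complex $z_i$.

Steps 2–4 show that, for every $w\in\ell_0^1$, the entire functions $\zeta\mapsto\Phi(\zeta w)$ and $\zeta\mapsto\tilde\Phi(\zeta w)$ have the same zeros with the same multiplicities. Suppose that this fails for some $w$. All neighborhoods in these steps are taken in $\ell_0^1$.

*Step 2: A regular point of the zero set.* There is a disc $\Delta\subset\mathbb C$ in which the two functions have different numbers of zeros, with no zero on its boundary. By Rouché's theorem, these numbers are unchanged for $\Phi(u+\zeta w)$ and $\tilde\Phi(u+\zeta w)$ when $u$ lies in a small open ball about zero.

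Choose $u_*$ in this ball to maximize the number of *distinct* zeros of the product in $\Delta$. One of these zeros, say $\zeta_*$, has multiplicities $k\ne\tilde k$ in the two factors, one of which may be zero. By Rouché's theorem and maximality, no zero splits when $u_*$ is slightly perturbed.

Put $u^0=u_*+\zeta_*w$. For $u$ near $u^0$, the function $\zeta\mapsto(\Phi\tilde\Phi)(u-\zeta w)$ has exactly one distinct zero $g(u)$ near the origin, with multiplicities $k$ and $\tilde k$ in the factors. The argument principle shows that $g$ is holomorphic. Near $u^0$ we then have

$$g(u^0)=0,\qquad g(u+\zeta w)=g(u)+\zeta,\qquad\Phi=g^kE,\qquad\tilde\Phi=g^{\tilde k}\tilde E.\tag{A.5}$$

Here $E$ and $\tilde E$ have no zeros, and they are holomorphic by Cauchy's formula in the direction $w$.

*Step 3: The zero set contains slices.* Insert (A.5) into (A.4), multiply by $g^4$, and let $g\to0$. On $\{g=0\}$ this gives

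$$-6(k-\tilde k)\prod_{i=1}^4\partial_{v_i}g=0.$$

Each $\partial_{v_i}g$ is constant in the direction $w$, and $g(u-g(u)w)=0$. The product therefore vanishes on a whole ball $\mathcal O$ about $u^0$, which does not depend on the choice in (A.3).

Call a time $s$ *active* for the first model if $\partial_{e_s(z)}g\not\equiv0$ on $\mathcal O$ for some $z$. Define active times for the second model in the same way. If both models had two active times, we could choose (A.3) so that none of the four factors vanishes identically. This is impossible, because holomorphic functions on a ball have no zero divisors.

By symmetry, we may thus assume that every $s\ne s_0$ is inactive for the first model. Lemma 1(i) gives $\partial_vg=0$ on $\mathcal O$ for all $v\in V_{s_0}$. Hence $g(u^0+v)=0$ for small $v\in V_{s_0}$.

Let $\Psi=\Phi$ if $k>\tilde k$, and $\Psi=\tilde\Phi$ otherwise. Insert (A.5) into (A.2) and cancel the common power of $g$. We find that $\Psi(S^tu)=0$ whenever $g(u)=0$, for every $t$. Thus $\Psi(S^t(u^0+v))=0$ for small $v\in V_{s_0}$, and by analyticity for all $v\in V_{s_0}$. With $z_0=a_{s_0}(u^0)$, this says that

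$$\Psi(u)=0\quad\text{whenever }u\in\ell_0^1\text{ and }a_s(u)=z_0\text{ for some }s\in\mathbb Z.\tag{A.6}$$

*Step 4: Counting zeros.* By (2.3) and (A.6), the entire function

$$(\zeta_1,\dots,\zeta_T)\mapsto\Psi\Big(\sum_{s=1}^T\zeta_se_s(z_0)\Big)$$

vanishes on each hyperplane $\zeta_s=1$. It is therefore divisible by $\prod_s(\zeta_s-1)$. Its restriction to $\zeta_1=\dots=\zeta_T=\zeta$ equals one at $\zeta=0$ and has a zero of order at least $T$ at $\zeta=1$. Jensen's formula on $|\zeta|=2$, (2.1), and Lemma 1(ii) give

$$T\log2\le2L\Big\|\sum_{s=1}^Te_s(z_0)\Big\|_1=o(T),$$

a contradiction.

*Step 5: Conclusion.* Let $w\in\ell_0^1$ be real. The functions $\Phi(\zeta w)$ and $\tilde\Phi(\zeta w)$ have order at most one and the same zeros. Hadamard's theorem gives $Q(\zeta w)=e^{b\zeta}$ for some $b$. By (A.1), $\log Q(\zeta w)=O(\zeta^2)$ for small real $\zeta$, so $b=0$. Consequently $\Phi_X=\Phi_{\tilde X}$ on a real neighborhood of zero in $\ell_0^1$.

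For a small real $u\in\ell^1$, put $u^N=u-N^{-1}\sum_{t=1}^NS^tu$. Then $u^N\in\ell^1_0$ and $\|u^N\|_1\le2\|u\|_1$. By the ergodic theorem, $\langle u^N,X\rangle\to\langle u,X\rangle$ in $L^2$, and likewise for $\tilde X$. Hence $\Phi_X(u)=\Phi_{\tilde X}(u)$.

It follows that $\Phi=\tilde\Phi$ on a real ball, and therefore everywhere. Finally, $\Phi$ has only isolated zeros on each line through the origin. Dividing by $\Phi$ and using continuity gives $\Phi_X=\Phi_{\tilde X}$ at all real $u$. □

**Proof of Proposition 1.** Let $Z_t$ be i.i.d. centered Gaussian vectors with $\mathbf E|Z_t|^2=1$, and let $\xi_t$ be i.i.d. symmetric signs independent of them. Fix a unit vector $v$ and $a\in(0,1]$, and put

$$\mu_t^*=a\sum_{j\ge0}A_jv\,\xi_{t-j}.$$

The zero signal with innovations $Z_t+av\xi_t$ produces the same observations as the signal $\mu^*$ with innovations $Z_t$.

Since $\sum_j\Pi_{-j}A_j=I$, some $A_jv$ is nonzero. Conditioning on the corresponding sign gives $\mathbf E|\mu_t^*|\ge ca$. Also $\mathbf E|\mu_t^*|^2\le Ca^2$. The $W_1$-distance between the empirical distributions of the two signals is $n^{-1}\sum_{t=1}^n|\mu_t^*|$.

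Let $\Omega=\{\max_{1\le t\le n}|\mu_t^*|\le L\}$. Apply the triangle inequality to any estimator, and condition on $\mu^*$ in the second model. This yields

$$2\mathcal R_n\ge\mathbf E\Big[\mathbf 1_\Omega\,\frac1n\sum_{t=1}^n|\mu_t^*|\Big]\ge ca-Ca\,\mathbf P(\Omega^c)^{1/2}.\tag{A.7}$$

So far, no property of $\Pi(0)$ has been used. If $\Pi(0)$ is invertible, then Wiener's lemma gives $\sum_j\|A_j\|<\infty$. For a small fixed $a$, the signal $\mu^*$ is then bounded by $L$, and both claims follow. □

**Proof of Theorem 2.** First fix $L$. Let $\Theta_L$ be the set of models satisfying (A1)–(A4) whose signal is stationary with values in $B(0,L)$. Equip it with weak convergence of the signal and innovation laws, and coefficientwise convergence of the filter and its inverse.

This space is compact and metrizable. Indeed, the bounds in (A4) turn coefficientwise convergence into $\ell^2$-convergence of $(A_j)$ and $\ell^1$-convergence of $(\Pi_j)$. The second-moment bound gives tightness and preserves the zero mean. Thus (A1)–(A4) pass to limits. The tails of (1.1) are uniformly small in $L^2$, so $\Phi_Y(u)$ is continuous on $\Theta_L$ for each finitely supported real $u$.

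Enumerate the finitely supported rational sequences as $u^{(1)},u^{(2)},\dots$, and put

$$\varrho(\Phi,\Psi)=\sum_k2^{-k}\big|\Phi(u^{(k)})-\Psi(u^{(k)})\big|.$$

Let $\nu,\tilde\nu$ be the marginal signal laws of two models. Both $\varrho(\Phi_Y,\Phi_{\tilde Y})$ and $W_1(\nu,\tilde\nu)$ are continuous on $\Theta_L^2$. By Theorem 1, the second vanishes wherever the first does. By compactness, for each $s>0$ there is $C_s$ such that

$$W_1(\nu,\tilde\nu)\le s+C_s\,\varrho(\Phi_Y,\Phi_{\tilde Y}).\tag{A.8}$$

From a fixed dense sequence in $\Theta_L$, choose the first model whose $\varrho$-distance from $\hat\Phi_n$ is within $1/n$ of the infimum. Let $\hat\nu_{n,L}$ be its marginal signal law.

The model $(\mu^\circ,X)$ belongs to $\Theta_L$. Its distance from the fitted model is at most $2\varrho(\hat\Phi_n,\Phi_{\mu^\circ}\Phi_X)+1/n$. By Lemma 2 and dominated convergence, the expectation of this bound tends to zero uniformly. Hence (A.8) shows that the maximal risk $\beta_{n,L}$ of $\hat\nu_{n,L}$ tends to zero.

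Choose integers $L_n\to\infty$ so slowly that $\beta_{n,L_n}\le1/L_n$ for large $n$. The classes increase with $L$, so $\hat\nu_n=\hat\nu_{n,L_n}$ and $\beta_n=1/L_n$ have the required properties. □

**Proof of Corollary 1.** By Markov's inequality, $W_1(\hat\nu_n,\nu_n)<r_n^{m+2}$ with probability tending to one. We work on this event. Every $y\in\hat M_n$ is then within $2r_n$ of $M$, since otherwise $\int\operatorname{dist}(\cdot,M)\,\mathrm d\hat\nu_n\ge r_n^{m+2}$.

Conversely, fix $s>0$ and a finite $s$-net $\{y_i\}\subset M$. By (4.1), $\hat\nu_n(B(y_i,2s))\ge c$ for all $i$ and large $n$. Cover this ball by $O(r_n^{-m})$ balls of radius $r_n$ centered in it. One of them has mass at least $cr_n^m\ge r_n^{m+1}$, so its center belongs to $\hat M_n$. Thus every point of $M$ is within $3s$ of $\hat M_n$. □

The proof of Theorem 3 uses two standard estimates.

**Lemma 3.** *Let $G$ be holomorphic near the disc $|\zeta|\le4s$ and bounded on it by $e^b$, where $b\ge1$.*

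*(i) If $|G|\le\delta\le1$ on $[-\sigma s,\sigma s]$, where $0<\sigma\le1/2$, then $|G|\le e^b\delta^{c/\log(1/\sigma)}$ on $|\zeta|\le s$, with an absolute constant $c>0$.*

*(ii) If $G(0)=1$, then $G$ has at most $2b$ zeros in $|\zeta|\le2s$. If, in addition, $|\zeta|\le s$ and $\zeta$ is at distance at least $\eta\in(0,s]$ from these zeros, then $|G(\zeta)|\ge e^{-2b}(\eta/(3s))^{2b}$.*

*Proof.* (i) The two-constants theorem, applied in the disc of radius $2\sigma s$ slit along the interval, gives $|G|\le e^b\delta^c$ on $|\zeta|\le\sigma s$. Now apply the three-circles theorem with radii $\sigma s$, $s$, and $4s$.

(ii) The count follows from Jensen's formula. Divide $G$ by its Blaschke product for the disc of radius $2s$. The quotient has no zeros in the open disc, is bounded by $e^b$, and has modulus at least one at the origin. By Harnack's inequality, its modulus is at least $e^{-2b}$ on $|\zeta|\le s$. Each Blaschke factor has modulus at least $\eta/(3s)$ at the given point. □

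**Proof of Theorem 3.** All estimates below hold for large $T$, uniformly over the two models and over real unit vectors $\theta$. Put

$$\delta=\exp(-T\log^4T),\qquad\eta=\exp(-\log^{5/2}T),\qquad k_0=\lceil\log^{5/4}T\rceil,\qquad R=\kappa T^d,$$

where the constant $\kappa>0$ is chosen in Step 2. Both $\eta$ and $2^{-k_0}$ tend to zero faster than any power of $1/T$.

*Step 1: Relations near the origin.* For $z\in\mathbb C^m$, define

$$f(z)=\Phi_\mu\big(e_0(z)\big),\qquad F(z)=\Phi_\mu\Big(\sum_{s=1}^Te_s(z)\Big),\qquad h(z)=\Phi_\mu\big(\iota(z)\big),$$

and similarly $\tilde f,\tilde F,\tilde h$. Thus $h$ is the characteristic function of $\nu$. By (2.1) and Lemma 1,

$$|f(z)|,\ |h(z)|\le e^{C|z|},\qquad|F(z)|\le\exp(CT^{1-d}|z|).\tag{A.9}$$

There is a constant $\rho\in(0,1)$ such that $f,\tilde f$ are within $1/2$ of one on the complex ball $|z|\le\rho$, and the same holds for $\varphi,\tilde\varphi$ on the real ball. Let $\lambda=\log f-\log\tilde f$ on the complex ball. Stationarity and (A3) give $\nabla f(0)=\nabla\tilde f(0)=0$, so $|\lambda(z)|\le C|z|^2$.

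On the three families in $\mathcal U_T$, the functional $\Phi_Y$ equals $h\prod_j\varphi(A_j^{\mathrm T}\,\cdot)$, $f\varphi$, and $F\varphi^T$, respectively. The second family and (5.1) give $\tilde\psi-\psi=\lambda+O(\delta)$ on the real ball of radius $\rho$. For real $|z|\le1/T$, the other two then give

$$\log F(z)-\log\tilde F(z)-T\lambda(z)=O(T\delta),\tag{A.10}$$

$$\log h(z)-\log\tilde h(z)-\sum_{j\ge0}\lambda(A_j^{\mathrm T}z)=O\Big(\delta+\sum_{j\ge0}\min(\delta,\|A_j\|^2)\Big)=O(\delta^c).\tag{A.11}$$

*Step 2: Pairing the zeros.* Restrict all functions to the line $z=\zeta\theta$, $\zeta\in\mathbb C$, and let primes denote derivatives in $\zeta$. The left side $W$ of (A.10) is holomorphic and bounded on $|\zeta|\le8/T$. Lemma 3(i) and Cauchy's estimate give $|W'|\le\delta^c$ on $|\zeta|\le1/T$. The function

$$W'=\frac{F'}F-\frac{\tilde F'}{\tilde F}-T\Big(\frac{f'}f-\frac{\tilde f'}{\tilde f}\Big)$$

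is meromorphic on $\mathbb C$. With $D=f\tilde fF\tilde F$, the product $DW'$ is entire.

Using (A.9), choose $\kappa$ so that $|D|\le e^{T/4}$ on $|\zeta|\le16R$. On this disc we also have $|DW'|\le e^{CT}$. By Lemma 3, $D$ has at most $T/2$ zeros in $|\zeta|\le8R$, and

$$|DW'|\le\exp(-cT\log^3T)\qquad(|\zeta|\le4R).$$

At points of the last disc that are at distance at least $\eta$ from the zeros of $D$, Lemma 3(ii) gives $|D|\ge\exp(-CT\log^{5/2}T)$. At these points,

$$|W'|\le\eta.\tag{A.12}$$

Choose $R_0\in[3R,4R]$ so that the circle $|\zeta|=R_0$ is at distance at least $1/T$ from all zeros of $D$. Consider a connected component of the union of the open $\eta$-discs about the zeros inside this circle. Its diameter is at most $T\eta$, and its boundary has length at most $\pi T\eta$.

Let $N_f,N_{\tilde f},N_F,N_{\tilde F}$ count the zeros in this component. Integrating $W'$ over its boundary and using (A.12), we get

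$$\big|N_F-N_{\tilde F}-T(N_f-N_{\tilde f})\big|<1.$$

The counts are integers and $|N_F-N_{\tilde F}|\le T/2$. Hence $N_f=N_{\tilde f}$ and $N_F=N_{\tilde F}$.

We can therefore pair the zeros $\zeta_i$ of $f$ in $|\zeta|<R_0$ with the zeros $\tilde\zeta_i$ of $\tilde f$, so that $|\zeta_i-\tilde\zeta_i|\le T\eta$. The same is possible for $F$ and $\tilde F$. On $|\zeta|\le R_0$, write

$$\frac f{\tilde f}=Pe^\gamma,\qquad P=\prod_i\frac{1-\zeta/\zeta_i}{1-\zeta/\tilde\zeta_i}=\prod_i\Big(1+\frac{\zeta(\zeta_i-\tilde\zeta_i)}{\zeta_i(\tilde\zeta_i-\zeta)}\Big),$$

and likewise $F/\tilde F=P_1e^\Gamma$. Here $\gamma$ and $\Gamma$ are holomorphic and vanish at zero. Since $|\zeta_i|\ge\rho$,

$$P=1+O(\eta^{1/3})\quad\text{at distance at least }\sqrt\eta\text{ from the zeros of }\tilde f.\tag{A.13}$$

On $|\zeta|=R_0$, both $|P'/P|$ and $|P_1'/P_1|$ are at most $T^4\eta$. By (A.12) and the maximum principle, $|\Gamma'-T\gamma'|\le\sqrt\eta$ throughout the disc. Thus $|\Gamma-T\gamma|\le1$ there.

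To bound $\Gamma$, divide $F$ by the factors $1-\zeta/\zeta^*$ belonging to its zeros $\zeta^*$ in $|\zeta|<R_0$. Each factor has modulus at least one on $|\zeta|=2R_0$, so the quotient is bounded by $e^{CT}$ inside that circle. It equals one at the origin and has no zeros in $|\zeta|\le R_0$. By the Borel–Carathéodory inequality, its logarithm is $O(T)$ on $|\zeta|\le2R$. The same holds for $\tilde F$. Hence $|\Gamma|\le CT$ on this disc, and

$$|\gamma(\zeta)|\le C\qquad(|\zeta|\le2R).\tag{A.14}$$

*Step 3: One approximation for all directions.* Write $\lambda=\sum_{k\ge2}\lambda_k$, with $\lambda_k$ a homogeneous polynomial of degree $k$, and put $p=\sum_{k=2}^{k_0}\lambda_k$. Set $\lambda_1=0$, and let $\gamma_k$ be the Taylor coefficients of $\gamma$.

By (A.13), $\lambda(\zeta\theta)-\gamma(\zeta)=O(\eta^{1/3})$ on $|\zeta|\le\rho/2$. Cauchy's estimates and (A.14) give

$$|\gamma_k|\le C(2R)^{-k}\quad(k\ge1),$$

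$$|\lambda_k(\theta)-\gamma_k|\le C\eta^{1/3}(2/\rho)^k\le\eta^{1/4}(2R)^{-k}\quad(1\le k\le k_0).$$

Thus $|p(\zeta\theta)-\gamma(\zeta)|\le C2^{-k_0}$ on $|\zeta|\le R$. Together with (A.13), this yields

$$\frac{f(\zeta\theta)}{\tilde f(\zeta\theta)}=e^{p(\zeta\theta)}\big(1+O(2^{-k_0})\big)\tag{A.15}$$

whenever $|\zeta|\le R$ and $\zeta$ is at distance at least $\sqrt\eta$ from the zeros of $\tilde f(\,\cdot\,\theta)$.

By polarization, the maximum of $|\lambda_k|$ on the complex unit ball is at most $(2e)^k$ times its maximum on the real unit ball. Hence $|p(z)|\le C|z|^2/R^2$ for complex $|z|\le cR$. Define the polynomial

$$H(z)=\sum_{j\ge0}p(A_j^{\mathrm T}z).$$

For $R_1=c_1R$ with a sufficiently small constant $c_1$, we have $4R_1\sup_j\|A_j\|\le R$ and

$$H(0)=0,\qquad\sum_{j\ge0}|p(A_j^{\mathrm T}z)|\le C\qquad(z\in\mathbb C^m,\ |z|\le4R_1).\tag{A.16}$$

*Step 4: Comparing $h$ and $\tilde h$.* For $|z|\le4R_1$, put

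$$J(z)=\prod_{0\le j<T}f(A_j^{\mathrm T}z),\qquad\tau(z)=\sum_{j\ge T}\lambda(A_j^{\mathrm T}z),$$

and define $\tilde J$ similarly. By (A5) and (A.9), $|J|$ and $|\tilde J|$ are at most $\exp(CT^{2d})\le e^T$.

For $j\ge T$, we have $|A_j^{\mathrm T}z|\le CT^{2d-1}\le\rho/2$. On the ball of radius $\rho/2$, Cauchy's estimates give $|\lambda(y)-p(y)|\le C2^{-k_0}|y|^2$. Hence

$$\tau(z)=\sum_{j\ge T}p(A_j^{\mathrm T}z)+O(T2^{-k_0}),\tag{A.17}$$

and in particular $\tau$ is bounded.

Restrict again to a line $z=\zeta\theta$. By (A.11), the holomorphic function $h\tilde J-\tilde hJe^\tau$ is $O(\delta^c)$ on $[-1/T,1/T]$. By Lemma 3(i), its modulus is at most $\exp(-cT\log^3T)$ on $|\zeta|\le R_1$.

Let $\zeta\in[-R_1,R_1]$ be at distance at least $\eta^{1/4}$ from the zeros of $\tilde J$. By Lemma 3(ii), we may divide by $\tilde J$ to obtain

$$h=\tilde h\,e^\tau J/\tilde J+O(\eta).$$

Estimate (A.15), in the direction of $A_j^{\mathrm T}\theta$, applies to each factor of $J/\tilde J$. If $|A_j^{\mathrm T}\theta|\ge\eta^{1/4}$, the required distance $\sqrt\eta$ follows by rescaling. Otherwise $|\zeta A_j^{\mathrm T}\theta|\le\rho/2$, and the distance is at least $\rho/2$. Using (A.16), (A.17), and $|\tilde h|\le1$ at real points, we get

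$$\big|h(z)-\tilde h(z)e^{H(z)}\big|\le CT2^{-k_0}.\tag{A.18}$$

The excluded values of $\zeta$ have measure $O(T\eta^{1/4})$. On $[-R_1,R_1]$, both $h$ and $\tilde he^H$ have bounded derivatives. Thus (A.18) holds for all real $z$ with $|z|\le R_1$.

*Step 5: Returning to the measures.* The number $rR_1$ does not depend on $T$. Fix a Schwartz probability density $K$ that is positive on $B(0,1)$ and whose characteristic function $\hat K$ is supported in $B(0,rR_1)$. For example, take the normalized square of the inverse Fourier transform of a narrow, even, nonnegative bump function.

Let $K^*$ have Fourier transform $\hat K(z)e^{H(z/r)}$. By (A.16) and Cauchy's estimates, $\int K^*=1$ and $|K^*(y)|\le C_q(1+|y|)^{-q}$ for every $q$. Write $K_r(y)=r^{-m}K(y/r)$, and similarly $K_r^*$. Fourier inversion and (A.18) give

$$\sup_y\big|\nu\star K_r(y)-\tilde\nu\star K_r^*(y)\big|\le r^{2m+2}.\tag{A.19}$$

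A 1-Lipschitz function on $B(0,L)$ that vanishes at the origin extends to a $C$-Lipschitz function supported in $B(0,2L)$. Replacing $\nu$ by $\nu\star K_r$, or $\tilde\nu$ by $\tilde\nu\star K_r^*$, changes its integral by at most $Cr$. Thus (A.19) and Kantorovich duality prove (5.2).

Finally,

$$\nu\big(B(y,r)\big)\le Cr^m\,\nu\star K_r(y)\le C_q\int\big(1+|y-x|/r\big)^{-q}\,\tilde\nu(\mathrm dx)+Cr^{2m+2}.$$

Taking $q=(2m+2)/\alpha$ and splitting the integral at $|y-x|=r^{1-\alpha}$ proves (5.3). □

**Proof of Theorem 4.** *Upper bound.* Let $T\le\log n$. By (A5), every $u\in\mathcal U_T$ satisfies

$$\|u\|_1\le CT,\qquad\sum_j|u_j|\min(1,|j|/n)\le CT(T/n+n^{-d}).$$

The bound in Lemma 2 is therefore at most $n^{-3b}$ on $\mathcal U_T$, for some $b=b(d)\in(0,1)$ and large $n$.

Restrict the parameter $z$ in $\mathcal U_T$ to an $n^{-b/m}$-net with $O(n^b)$ points. By Markov's inequality, with probability $1-O(n^{-b})$,

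$$|\hat\Phi_n-\Phi_{\mu^\circ}\Phi_X|\le n^{-b}\quad\text{at all points of the net}.$$

Among the models allowed in Theorem 3, choose one that minimizes the maximal distance from $\hat\Phi_n$ on the net, up to $1/n$. The choice can be made measurably from a countable dense set, as in the proof of Theorem 2. Let $\check\nu_n$ be its marginal signal law.

The functionals of all these models are $CT$-Lipschitz in $z$. On the above event, the fitted functional and $\Phi_{\mu^\circ}\Phi_X$ therefore differ on $\mathcal U_T$ by at most $CTn^{-b/m}\le n^{-b/(2m)}$. Hence (5.1) holds with

$$T=\Big\lfloor\frac{b\log n}{2m(\log\log n)^4}\Big\rfloor,$$

and $W_1(\check\nu_n,\nu_n)\le CT^{-d}$. Outside this event the loss is at most $2L$. This proves the upper bound.

*Lower bound.* Use the construction in the proof of Proposition 1, with $a=c_0(\log n)^{-d}$ and $N=\lceil\log n\rceil$. The terms with $j\le N$ contribute at most $CaN^d\le1$ to $|\mu_t^*|$, provided that $c_0$ is small.

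The remaining terms have squared coefficient norms summing to at most $Ca^2N^{2d-1}\le Cc_0^2/\log n$. By Hoeffding's inequality in each coordinate, their sum exceeds one in norm with probability at most

$$2m\exp(-c\log n/c_0^2)\le n^{-2},$$

again for small $c_0$. Thus $\mathbf P(\Omega^c)\le1/n$, and (A.7) gives $\mathcal R_n\ge c(\log n)^{-d}$. □

**Proof of Corollary 2.** Take $T$ and $\check\nu_n$ from the preceding proof, let $r=T^{-d}$, and put

$$\check M_n=\big\{y:\check\nu_n\big(B(y,r)\big)\ge r^{2m+1}\big\}.$$

Fix $\alpha\in(0,1)$. With probability tending to one, (5.3) holds for $\nu_n$ and $\check\nu_n$ in both orders.

For $y\in\check M_n$ and large $n$, it gives $\nu_n(B(y,r^{1-\alpha}))>0$. Thus $y$ is within $r^{1-\alpha}$ of $M$.

For $y\in M$, it gives $\check\nu_n(B(y,r^{1-\alpha}))\ge cr^m$. Cover this ball by $O(r^{-\alpha m})$ balls of radius $r$ centered in it. One of them has mass at least $cr^{2m}\ge r^{2m+1}$, so its center belongs to $\check M_n$.

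Hence $d_H(\check M_n,M)\le r^{1-\alpha}$. It remains to choose $\alpha$ with $(1-\alpha)d>d'$. □

## References

1. J. Beran, Y. Feng, S. Ghosh, and R. Kulik, *Long-Memory Processes*, Springer, 2013.
2. J. Beran and K. Telkmann, On nonparametric ridge estimation for multivariate long-memory processes, *Lith. Math. J.*, **60**:291–314, 2020.
3. J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy, Support and distribution inference from noisy data, 2023, arXiv:2304.09452.
4. F. Chazal, D. Cohen-Steiner, and A. Lieutier, A sampling theory for compact sets in Euclidean space, *Discrete Comput. Geom.*, **41**:461–479, 2009.
5. Q. Cheng, On the unique representation of non-Gaussian linear processes, *Ann. Stat.*, **20**:1143–1145, 1992.
6. É. Gassiat, S. Le Corff, and L. Lehéricy, Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space, *J. Mach. Learn. Res.*, **21**, 2020, arXiv:1902.01070.
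7. É. Gassiat, S. Le Corff, and L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, *Ann. Stat.*, **50**:303–323, 2022.
8. C.R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman, Manifold estimation and singular deconvolution under Hausdorff loss, *Ann. Stat.*, **40**:941–963, 2012.
9. C.R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman, Nonparametric ridge estimation, *Ann. Stat.*, **42**:1511–1545, 2014.
10. C. Gourieroux and J. Jasiak, Dynamic deconvolution and identification of independent autoregressive sources, *J. Time Ser. Anal.*, **44**:151–180, 2023.
11. P. Hall and J.D. Hart, Convergence rates in density estimation for data from infinite-order moving average processes, *Probab. Theory Relat. Fields*, **87**:253–274, 1990.
12. A.M. Kagan, Yu.V. Linnik, and C.R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.
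13. R. Kulik, Nonparametric deconvolution problem for dependent sequences, *Electron. J. Stat.*, **2**:722–740, 2008.
14. S.P. Lalley, Beneath the noise, chaos, *Ann. Stat.*, **27**:461–479, 1999.
15. B.Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.
16. M. Schwarz and S. Van Bellegem, Consistent density deconvolution under partially known error distribution, *Stat. Probab. Lett.*, **80**:236–241, 2010.
17. W.B. Wu and J. Mielniczuk, Kernel density estimation for linear processes, *Ann. Stat.*, **30**:1441–1459, 2002.
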